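# Inertial Projection and Contraction with a Half-Space Step: Periodic Orbits and a Sharp Convergence Criterion for Affine Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Thong's inertial projection and contraction method for pseudomonotone variational inequalities converges when the inertia $\theta$ and the relaxation $\gamma$ satisfy $\gamma<2(1-\theta)^2/(1-\theta+2\theta^2)$. Thong also proposed a variant that ends each iteration with a projection onto a half-space. We show that this variant has a strictly smaller convergence region, which depends on the line-search tolerance $\mu$. For closed affine feasible sets we find an explicit function $\Phi(\theta,\gamma,\mu)$ such that $\Phi<1$ implies weak convergence under Thong's assumptions, while $\Phi>1$ yields a periodic orbit for a Lipschitz, strongly pseudomonotone mapping on $\mathbb R^4$. For each $(\theta,\gamma)$, at most one value of $\mu$ is left undecided. It follows that too small a relaxation can destroy convergence when $\theta>1/3$, and that the sharp limit on the inertia for affine sets is $(3+2\sqrt5)/11$. For arbitrary closed convex sets we give conditions for convergence and for cycling that agree up to absolute constants, and we prove convergence for some $\theta>1/3$.

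**Keywords** Inertial method, projection and contraction method, subgradient extragradient method, pseudomonotone mapping, periodic orbit

**MR(2010) Subject Classification** 47J20, 47J25, 65K15

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $F:H\to H$ is continuous. The variational inequality problem asks for $x^*\in C$ with
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
Its solution set is written $\mathrm{Sol}(C,F)$.

The extragradient method [13] projects twice onto $C$ in each iteration. The projection and contraction methods of He [11] and Sun [18] (see also [3]) start from a point $w_n$, compute
$$y_n=P_C(w_n-\tau_nFw_n),\quad d_n=w_n-y_n-\tau_n(Fw_n-Fy_n),\quad \eta_n=\frac{\langle w_n-y_n,d_n\rangle}{\|d_n\|^2},\tag{1.2}$$
and finish with one of the updates
$$s_{n+1}=w_n-\gamma\eta_nd_n,\tag{1.3}$$
$$s_{n+1}=P_C(w_n-\gamma\eta_n\tau_nFy_n).\tag{1.4}$$
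Following the subgradient extragradient method [4], Dong, Gibali and Jiang [9] replaced $C$ in (1.4) by a half-space that contains it:
$$s_{n+1}=P_{T_n}(w_n-\gamma\eta_n\tau_nFy_n),\quad T_n=\{x:\langle w_n-\tau_nFw_n-y_n,x-y_n\rangle\le0\}.\tag{1.5}$$
When $w_n=s_n$, all three updates allow every $\gamma\in(0,2)$.

Inertial methods take $w_n=s_n+\theta(s_n-s_{n-1})$; see [8, 20] for monotone Lipschitz mappings. For pseudomonotone non-Lipschitz mappings, Thong [19, Theorem 3.7] proved weak convergence of (1.3) with a line search when
$$\gamma<\gamma_+:=\frac{2(1-\theta)^2}{1-\theta+2\theta^2}.\tag{1.6}$$
The same bound occurs for inertial proximal methods [1, 2]. It does not involve the line-search tolerance $\mu$, and it permits every $\theta<1$ if $\gamma$ is small enough. In [19, Remark 3.2], the update (1.5) is proposed as an alternative, without a separate proof or parameter range.

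We determine how far this extension can go. Let $0<\theta<1$.

* For every $\theta$ and $\mu$, the update (1.5) can cycle at some $\gamma$ satisfying (1.6). Both (1.3) and (1.4) converge on the same problem with the same parameters.
* For closed affine $C$, the function $\Phi$ in (2.1) separates convergence on all problems ($\Phi<1$) from the existence of a cycle ($\Phi>1$). Some $\mu$ works for all such problems if and only if
$$\gamma_-:=\frac{\max\{3\theta-1,0\}^2}{1+2\theta+9\theta^2}<\gamma<\gamma_+.\tag{1.7}$$
This interval is nonempty exactly when $\theta<(3+2\sqrt5)/11\approx0.679$.
* For arbitrary $C$, the function $\Psi$ in (2.2) gives convergence when $\Psi\le10^{-4}$, and a cycle exists when $\Psi\ge10^4$. Moreover, for $\theta=3/8$ and $\mu\le1/200$, the choice $\gamma=1/2$ converges on every problem, while every $\gamma\le1/193$ admits a cycle.

Here convergence means weak convergence under the assumptions of [19]. It is R-linear for Lipschitz, strongly pseudomonotone mappings.

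Several tools come from earlier work. Summing quadratic inequalities along an orbit is the method of integral quadratic constraints [14]. Cycles at roots of unity were used for the heavy-ball method in [10], and rotations give the sharp step size of reflected splittings in [17]. The use of extension theorems to interpolate operators follows [16].

Section 2 fixes notation. Sections 3 and 4 prove weak and linear convergence. Section 5 constructs the cycles, Section 6 evaluates the criterion in an example, and Section 7 concludes.

## 2 Preliminaries

**Definition 2.1** *$F$ is pseudomonotone on a set if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y$ in the set. It is $\kappa$-strongly pseudomonotone, with $\kappa>0$, if the conclusion is $\langle Fy,y-x\rangle\ge\kappa\|y-x\|^2$.*

Recall that $y\in C$ equals $P_Cw$ if and only if $\langle w-y,x-y\rangle\le0$ for all $x\in C$. We also need the following facts.

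**Lemma 2.2**

(i) ([7]) *The function $\tau\mapsto\|x-P_C(x-\tau Fx)\|/\tau$ is nonincreasing on $(0,\infty)$.*

(ii) ([5]) *If $F$ is continuous and pseudomonotone, $\bar x\in C$, and $\langle Fx,x-\bar x\rangle\ge0$ for all $x\in C$, then $\bar x\in\mathrm{Sol}(C,F)$.*

(iii) ([15]) *If $\|s_n-x\|$ converges for each $x$ in a nonempty set containing all weak cluster points of $\{s_n\}$, then $\{s_n\}$ converges weakly to a point of that set.*

(iv) ([12]) *A $k$-Lipschitz map from a subset of $\mathbb R^m$ to $\mathbb R^m$ has a $k$-Lipschitz extension to $\mathbb R^m$.*

Fix $\theta,\mu\in(0,1)$ and $\gamma\in(0,2)$. Put
$$\lambda=1-\mu^2,\qquad q=\min\{1,\gamma/\gamma_+\},\qquad \bar c=\frac12+\frac{1-q}{2q(1-\lambda q)},$$
$$A(t)=1+\frac{3\theta-1}2t-\frac\theta2t^2,\quad B(t)=\sqrt{1+\theta(1+\theta)t},\quad R(c)=\sqrt{c^2-(2c-1)\lambda}.$$
Since $R(c)^2=(c-\lambda)^2+\lambda(1-\lambda)$, the function $R$ is positive, convex and $1$-Lipschitz. Our two criteria use
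$$\Phi=\min_{1/2\le c\le\bar c}\ \max_{0\le t\le4}f(c,t),\qquad f(c,t)=(1-\gamma c)A(t)+\gamma R(c)B(t),\tag{2.1}$$
and
$$\Psi=\frac{\delta(1+\delta/\gamma)}{\theta^2\lambda},\qquad \delta=\max\{\Delta,0\},\qquad\Delta=\frac1{\gamma_+}-1+\frac\gamma4=\frac{3\theta-1}{2(1-\theta)^2}+\frac\gamma4.\tag{2.2}$$
Note that $f(1/2,0)=1$ and $\partial_tf(1/2,0)=(1-\theta)^2\Delta$.

For $z$ on the complex unit circle let $W(z)=(1+\theta)z^{-1}-\theta z^{-2}$. With $t=|z-1|^2$, direct computation gives
$$\operatorname{Re}W=A(t),\quad |W|=B(t),\quad \operatorname{Re}\frac W{W-1}=\frac{1-\theta+2\theta^2+\theta t}{2((1-\theta)^2+\theta t)}\quad(z\ne1).\tag{2.3}$$
Also $\operatorname{Im}W(z)=0$ only for $z=\pm1$, and
$$|A(t)|\le B(t)\le1+2\theta=B(4)=-A(4),\qquad 0\le t\le4.\tag{2.4}$$

**Lemma 2.3** *There are $c_*\in[1/2,\bar c]$ with $c_*\le1/\gamma$ and $t_*\in[0,4]$ such that*
$$\max_{0\le t\le4}f(c_*,t)=\Phi=\min_{1/2\le c\le\bar c}f(c,t_*).$$

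*Proof* On $[1/2,\min\{\bar c,1/\gamma\}]\times[0,4]$ the function $f$ is convex in $c$ and concave in $t$, so it has a saddle point $(c_*,t_*)$. It suffices to show that $c_*$ minimizes $f(\cdot,t_*)$ on all of $[1/2,\bar c]$. If $c_*<1/\gamma$, this follows from convexity. If $c_*=1/\gamma$, then $t_*=4$, and $f(c,4)=(1+2\theta)(\gamma c-1+\gamma R(c))$ is nondecreasing in $c$. □

## 3 Weak Convergence Analysis

We work under the assumptions of [19].

**Condition 1** $\mathrm{Sol}(C,F)\neq\emptyset$.

**Condition 2** $F$ is pseudomonotone on $H$, and $\|Fx\|\le\liminf\|Fx_n\|$ whenever $\{x_n\}\subset C$ and $x_n\rightharpoonup x$.

**Condition 3** The restriction of $F$ to each bounded set is uniformly continuous.

**Algorithm 3.1**

**Initialization:** Choose $\rho>0$, $l,\mu,\theta\in(0,1)$, $\gamma\in(0,2)$ and $s_0,s_1\in H$.

**Step 1** Put $w_n=s_n+\theta(s_n-s_{n-1})$. Let $\tau_n$ be the first of $\rho,\rho l,\rho l^2,\dots$ for which $y_n=P_C(w_n-\tau_nFw_n)$ satisfies
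$$\tau_n\|Fw_n-Fy_n\|\le\mu\|w_n-y_n\|.\tag{3.1}$$

**Step 2** Compute $d_n,\eta_n$ by (1.2) and $s_{n+1}$ by (1.5). Increase $n$ and return to Step 1.

**Remark 3.2** The test in [19, (3.2)] is printed with a square on its right side, but the proofs there use (3.1). The search terminates under Condition 3 [19, Lemma 3.3]. If $d_n=0$, then $w_n=y_n$ is a solution. In that case we put $\eta_n=1$ and continue, which gives $s_{n+1}=w_n$.

Fix a solution $x^*$ and translate so that $x^*=0$. Write
$$r_n=w_n-y_n,\quad \nu_n=r_n-\tau_nFw_n,\quad p_n=\eta_nd_n,\quad u_n=w_n-s_{n+1},\quad m_n=u_n-\gamma p_n,$$
$$v_n=s_{n+1}-s_n,\quad a_n=v_n-v_{n-1},\quad V_n=\frac{\|s_n-\theta s_{n-1}\|^2+\theta^2\|v_{n-1}\|^2}{2(1-\theta)}.$$
The quantity $V_n$ is equivalent to $\|s_n\|^2+\|s_{n-1}\|^2$. We have
$$u_n=\theta v_{n-1}-v_n=-(1-\theta)v_n-\theta a_n,\qquad \langle\nu_n,y_n-x\rangle\ge0\quad\forall x\in C.\tag{3.2}$$

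**Lemma 3.3** *Under Conditions 1–3, the following hold.*

(i) $\|p_n\|^2=\langle p_n,r_n\rangle\ge\lambda\|r_n\|^2$, $\ \|r_n-p_n\|\le\mu\|r_n\|$, *and* $\eta_n\ge(1-\mu)/(1+\mu)^2$.

(ii) $m_n$ *is a real multiple of* $\nu_n$, *and* $\langle m_n,s_{n+1}-y_n\rangle\ge0$.

(iii) $\langle u_n,y_n\rangle\ge\gamma\eta_n\tau_n\langle Fy_n,y_n\rangle\ge0$.

*Proof* These are the usual one-step estimates; compare [9, Lemma 3.3]. By (3.1), $\|r_n-d_n\|\le\mu\|r_n\|$. Since $p_n$ is the orthogonal projection of $r_n$ onto $\mathbb Rd_n$, (i) follows.

Projection onto $T_n$ gives $u_n=\gamma\eta_n\tau_nFy_n+\alpha_n\nu_n$, where
$$\alpha_n\ge0,\qquad\langle\nu_n,s_{n+1}-y_n\rangle\le0,\qquad\alpha_n\langle\nu_n,s_{n+1}-y_n\rangle=0.$$
As $d_n=\nu_n+\tau_nFy_n$, we get $m_n=(\alpha_n-\gamma\eta_n)\nu_n$, and hence (ii). Part (iii) follows from (3.2) with $x=0$ and pseudomonotonicity. □

**Lemma 3.4** *Let $\beta=\theta^2(1+\theta)/(2(1-\theta)^2)$. For any sequence $\{s_n\}$, with $w_n,u_n,a_n,V_n$ defined as above,*
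$$V_{n+1}+\langle u_n,w_n\rangle+\beta\|a_n\|^2=V_n+\|u_n\|^2/\gamma_+.\tag{3.3}$$

*Proof* Let $g_n=s_n-\theta s_{n-1}$. From $(1-\theta)w_n=g_n-\theta^2v_{n-1}$ and $-(1-\theta)v_{n-1}=u_n+a_n$ we obtain
$$\langle u_n,w_n\rangle=\frac{\langle u_n,g_n\rangle}{1-\theta}+\frac{\theta^2}{(1-\theta)^2}\big(\|u_n\|^2+\langle u_n,a_n\rangle\big).$$
Since $g_{n+1}=g_n-u_n$, we have $2\langle u_n,g_n\rangle=\|g_n\|^2-\|g_{n+1}\|^2+\|u_n\|^2$. Also
$$2\langle u_n,a_n\rangle=(1-\theta)(\|v_{n-1}\|^2-\|v_n\|^2)-(1+\theta)\|a_n\|^2.$$
Substitution gives (3.3). □

**Lemma 3.5** *Under Conditions 1–3, if $\sum_n(\|u_n\|^2+\|r_n\|^2)<\infty$, then $\{s_n\}$ converges weakly to a solution.*

*Proof* By (3.3) and Lemma 3.3(iii), $V_{n+1}\le V_n+\|u_n\|^2/\gamma_++\|u_n\|\|r_n\|$. Thus $V_n$ converges. By (3.2), $v_n\to0$. Hence $\|s_n-x^*\|$ converges, and this holds for every solution $x^*$.

For the cluster points we adapt the argument of [19, 21]. Put $t_n=\min\{\rho,\tau_n/l\}$ and $x_n=P_C(w_n-t_nFw_n)$. Lemma 2.2(i) gives $\|w_n-x_n\|\le\|r_n\|/l\to0$, so $\|Fw_n-Fx_n\|\to0$. Either $t_n=\rho$, or $t_n$ failed the test (3.1). In both cases
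$$\|w_n-x_n\|/t_n\le\max\{\|w_n-x_n\|/\rho,\ \|Fw_n-Fx_n\|/\mu\}\to0.$$
For fixed $x\in C$, the projection inequality now gives $\langle Fx_n,x-x_n\rangle\ge-\varepsilon_n$ with $0\le\varepsilon_n\to0$.

Suppose $s_n\rightharpoonup\bar x$ along a subsequence. Along it, $x_n\rightharpoonup\bar x\in C$. If $F\bar x=0$, then $\bar x$ is a solution. Otherwise $\liminf\|Fx_n\|>0$, so
$$\hat x_n:=x+\varepsilon_nFx_n/\|Fx_n\|^2\to x.$$
Since $\langle Fx_n,\hat x_n-x_n\rangle\ge0$, pseudomonotonicity gives $\langle F\hat x_n,\hat x_n-x_n\rangle\ge0$. In the limit, $\langle Fx,x-\bar x\rangle\ge0$. Lemma 2.2(ii) and (iii) finish the proof. □

For sequences, write $\langle x,y\rangle_N=\sum_{n=1}^N\langle x_n,y_n\rangle$ and $\|x\|_N^2=\langle x,x\rangle_N$. In this section $K$ denotes constants depending only on $\theta,\gamma,\mu$. The next three lemmas establish
$$\|u\|_N^2+\|r\|_N^2\le KV_1,\quad\forall N\ge1.\tag{3.4}$$
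They use no property of $F$ beyond the conclusions of Lemma 3.3.

**Lemma 3.6** *If $C$ is a closed affine set and $\Phi<1$, then (3.4) holds.*

*Proof* Since $x^*=0$, the set $C$ is a subspace. Write $x'=P_Cx$ and $x''=x-x'$. Then $\nu_n'=m_n'=0$, $u_n'=\gamma p_n'$ and $r_n''=w_n''$.

Because $f(1/2,0)=1$, we have $c_*>1/2$, so $q=\gamma/\gamma_+<1$. Choose $c$ slightly below $c_*$, so that
$$1/2<c<\bar c,\qquad \gamma c\le1,\qquad \phi:=\max_tf(c,t)<1.$$
Put $h=2c-1$ and $Q(p,r)=\|p-cr\|^2-R(c)^2\|r\|^2$. By Lemma 3.3(i),
$$Q(p_n',r_n')+Q(p_n'',w_n'')=Q(p_n,r_n)=h(\lambda\|r_n\|^2-\|p_n\|^2)\le0.\tag{3.5}$$
Expansion shows that
$$Q(p,r)=[1-q-hq(1-\lambda q)]\|p\|^2+(1+h-2h\lambda q)\langle p,qp-r\rangle+h\lambda\|r-qp\|^2.\tag{3.6}$$
All three coefficients are positive, since $0<hq<(1-q)/(1-\lambda q)<1$.

Apply (3.3) to $\{s_n'\}$. As $\langle u_n',y_n\rangle=\langle u_n,y_n\rangle\ge0$, we obtain
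$$\gamma\langle p',r'\rangle_N\le\langle u',w'\rangle_N\le V_1+\gamma q\|p'\|_N^2.$$
Thus $\langle p',qp'-r'\rangle_N\ge-V_1/\gamma$. Sum (3.5) and apply (3.6) to its first term. For some $\varepsilon>0$ depending only on the parameters,
$$\varepsilon(\|p'\|_N^2+\|r'\|_N^2)+\|p''-cw''\|_N^2\le R(c)^2\|w''\|_N^2+KV_1.\tag{3.7}$$

It remains to bound the normal components. Let $\sigma_n=s_{n+1}''$ for $1\le n\le N$, and let $\sigma_n=0$ for all other integers $n$. Put $\omega_n=(1+\theta)\sigma_{n-1}-\theta\sigma_{n-2}$. Then $\omega_n=w_n''$ for $3\le n\le N$, and $\|\omega-w''\|_N\le K\sqrt{V_1}$. With sums over $\mathbb Z$, define $S\ge0$, $t\in[0,4]$ and $D$ by
$$S^2=\sum\|\sigma_n\|^2,\quad tS^2=\sum\|\sigma_n-\sigma_{n-1}\|^2,\quad D=\sum\|\sigma_{n+1}-2\sigma_n+\sigma_{n-1}\|^2.$$
Summation by parts and the Cauchy–Schwarz inequality give $D\ge t^2S^2$. Expanding the sums, we find
$$\sum\|\omega_n\|^2=B(t)^2S^2,\qquad\sum\langle\omega_n,\sigma_n\rangle=S^2+\frac{3\theta-1}2tS^2-\frac\theta2D\le A(t)S^2.$$
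Lemma 3.3(ii) says that $\langle w_n''-\gamma p_n''-\sigma_n,\sigma_n\rangle\ge0$ for $1\le n\le N$. Together with (3.7), this yields
$$S^2\le(1-\gamma c)\langle w'',\sigma\rangle_N+\gamma\|p''-cw''\|_NS\le f(c,t)S^2+K\sqrt{V_1}\,S.$$
Hence $(1-\phi)S\le K\sqrt{V_1}$. This bounds $r''=w''$ and $u''=w''-\sigma$. Then (3.7) bounds $r'$ and $u'=\gamma p'$. □

For general $C$ there is no such orthogonal splitting. Instead we compare $y_n$ with earlier and later projected points. Convexity prevents the normal vector $m_n$ from accounting for a slowly varying velocity.

**Lemma 3.7** *If $\Psi\le10^{-4}$, then (3.4) holds for every closed convex $C$.*

*Proof* Since $r_n-u_n=s_{n+1}-y_n$, Lemma 3.3 gives
$$\langle u_n,w_n\rangle\ge\langle u_n,r_n\rangle\ge\|u_n\|^2+\gamma\langle p_n,r_n-u_n\rangle=(1-\gamma/4)\|u_n\|^2+\gamma\|p_n-u_n/2\|^2.$$
Therefore
$$V_{n+1}+\beta\|a_n\|^2+\gamma\|p_n-u_n/2\|^2\le V_n+\Delta\|u_n\|^2.\tag{3.8}$$
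Put $U=\|u\|_N$ and $G=(V_1+\delta U^2)^{1/2}$. Summing (3.8) gives $V_n\le G^2$ for $n\le N+1$ and $\|p-u/2\|_N\le G/\sqrt\gamma$. It also gives
$$\|a\|_N\le\frac{\sqrt2G}\theta,\qquad \|r\|_N\le\frac{U/2+G/\sqrt\gamma}{\sqrt\lambda},\qquad \|u_n\|\le\frac{2G}\theta\quad(n\le N).\tag{3.9}$$
The last bound uses (3.2) and $\|v_n\|\le\sqrt{2(1-\theta)}\,G/\theta$ for $0\le n\le N$.

Since $\delta\le\Psi\theta^2$, we have
$$1-\gamma/2=\frac{\theta(1+\theta)}{(1-\theta)^2}-2\Delta\ge\theta.$$
Thus $m_n=(1-\gamma/2)(u_n-h_n)$, where $h_n=\gamma(p_n-u_n/2)/(1-\gamma/2)$ satisfies $\|h\|_N\le\sqrt2G/\theta$.

Let $J\ge8$ be an integer and $J<n\le N-J$. If $m_n$ is a nonnegative multiple of $\nu_n$, put $\chi_n=(y_n-y_{n-J})/J$. Otherwise put $\chi_n=(y_{n+J}-y_n)/J$. By (3.2), $\langle u_n-h_n,\chi_n\rangle\ge0$. Consequently
$$\|u_n\|\le2\|h_n\|+\|u_n+(1-\theta)\chi_n\|.$$
From $w_{j+1}-w_j=v_j+\theta a_j$ and (3.2),
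$$u_n+\frac{1-\theta}J(w_n-w_{n-J})=-a_n+\frac{1-\theta}J\sum_{k=0}^{J-1}(\theta-k)a_{n-J+k},$$
$$u_n+\frac{1-\theta}J(w_{n+J}-w_n)=-\theta\Big(1-\frac{1-\theta}J\Big)a_n+\frac{1-\theta}J\sum_{k=1}^{J-1}(J-k+\theta)a_{n+k}.$$
Each coefficient on the right has absolute value at most $1$. Since $y_j=w_j-r_j$, it follows that
$$\|u_n\|\le2\|h_n\|+\sum_{j=n-J}^{n+J-1}\|a_j\|+\frac{\|r_{n-J}\|+\|r_n\|+\|r_{n+J}\|}J.$$
Apply Minkowski's inequality, and use (3.9) also for the at most $2J$ remaining indices. We get
$$U\le2\sqrt2(1+J+\sqrt J)\frac G\theta+\frac{3}{J\sqrt\lambda}\Big(\frac U2+\frac G{\sqrt\gamma}\Big).$$
Take $Z=\sqrt{(1+\delta/\gamma)/\lambda}\ge1$ and $J=\lceil8Z\rceil\le9Z$. Then $1+J+\sqrt J\le3J/2$ and $Z\sqrt\delta/\theta=\sqrt\Psi$. As $G\le\sqrt{V_1}+\sqrt\delta\,U$,
$$U\le\Big(27\sqrt{2\Psi}+\frac{3\sqrt5}{16}\Big)U+K\sqrt{V_1}\le0.81\,U+K\sqrt{V_1}.$$
This and (3.9) prove (3.4). □

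For small $\mu$, a version of this argument with $J=1$ reaches further above $\theta=1/3$.

**Lemma 3.8** *If $\theta=3/8$, $\gamma=1/2$ and $\mu\le1/200$, then (3.4) holds for every closed convex $C$.*

*Proof* Put $y_0=0$, $e_n=s_{n+1}-y_n$, $k_n=r_n-p_n$ and $\Sigma=\|u\|_N^2+\|e\|_N^2$. Then
$$r_n=u_n+e_n,\qquad 2m_n=u_n-e_n+k_n,\qquad\|k\|_N\le\mu\sqrt{2\Sigma}.$$
Since $\langle m_n,e_n\rangle\ge0$, the number $P=\langle u-e,e\rangle_N$ satisfies $P\ge-2\mu\Sigma$.

By (3.2), $m_n$ has a nonnegative inner product with at least one of
$$y_n-y_{n-1}=v_n-e_n+e_{n-1},\qquad y_{n+1}-y_n=v_n+a_{n+1}-e_{n+1}+e_n.$$
Use this in the identity
$$2\|m_n\|^2=\langle m_n,-(1-\theta)v_n-\theta a_n-e_n+k_n\rangle.$$
In either case the resulting coefficient of $\langle m_n,e_n\rangle$ is negative. Hence $2\|m_n\|\le b_n+\|k_n\|$ for $n<N$, where
$$b_n=\theta\|a_n\|+(1-\theta)\|a_{n+1}\|+(1-\theta)\max\{\|e_{n-1}\|,\|e_{n+1}\|\}.$$
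The identity directly gives the same bound for $n=N$ with $b_N=\theta\|a_N\|+(1-\theta)\|v_N\|$.

Thus $\|u_n-e_n\|\le b_n+2\|k_n\|$, which implies
$$\|u-e\|_N^2\le\sum_{n=1}^N b_n^2+4\|k\|_N\|u-e\|_N\le\sum_{n=1}^N b_n^2+8\mu\Sigma.$$
Now use $(x+y)^2\le\frac43x^2+4y^2$, convexity of the square, and $\|u\|_N^2=\|u-e\|_N^2+\|e\|_N^2+2P$. This gives
$$\|u\|_N^2\le\tfrac43\|a\|_N^2+\tfrac58\|v_N\|^2+\tfrac{33}8\|e\|_N^2+2P+8\mu\Sigma+KV_1.$$
On the other hand, $\langle u,w\rangle_N\ge\|u\|_N^2+\|e\|_N^2+P$. Here $1/\gamma_+=29/25$, $\beta=99/400$ and $V_{N+1}\ge\frac9{80}\|v_N\|^2$. Summing (3.3) and multiplying by $50/9$ gives
$$\tfrac{11}8\|a\|_N^2+\tfrac58\|v_N\|^2+\tfrac{50}9(\|e\|_N^2+P)\le\tfrac89\|u\|_N^2+KV_1.$$
Adding the last two inequalities, we obtain $\frac19\Sigma+\frac{32}9P\le8\mu\Sigma+KV_1$. Hence $(1-136\mu)\Sigma\le KV_1$, and (3.4) follows. □

Lemmas 3.5–3.8 together prove the following theorem.

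**Theorem 3.9** *Under Conditions 1–3, Algorithm 3.1 converges weakly to a point of $\mathrm{Sol}(C,F)$ in each of these cases:*

(a) *$C$ is a closed affine set and $\Phi<1$;*

(b) *$\Psi\le10^{-4}$;*

(c) *$\theta=3/8$, $\gamma=1/2$ and $\mu\le1/200$.*

**Remark 3.10** The range $\Delta<0$ already follows from (3.8), that is, from the estimate of [9] and the usual inertial argument [1, 2]. We claim no novelty for that range, which forces $\theta<1/3$. Cases (a)–(c) all contain parameters with $\theta>1/3$.

**Remark 3.11** Suppose $C$ is affine and (1.4) is used in place of (1.5). For $n\ge3$ we have $w_n\in C$ and $u_n=\gamma p_n'$, so $\langle u_n,y_n\rangle\ge0$ and $\langle u_n,w_n\rangle\ge\gamma\|p_n\|^2$. By (3.3),
$$V_{n+1}+\gamma(1-\gamma/\gamma_+)\|p_n\|^2\le V_n.$$
The proof of Lemma 3.5 then gives weak convergence throughout (1.6). The update (1.3) converges there by [19]. Thus the failures inside (1.6) found in Section 5 are caused by the half-space step.

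## 4 Convergence Rate

The same parameters give linear convergence under the assumptions on $F$ made in [19, Theorem 4.1].

**Theorem 4.1** *Let $F$ be $L$-Lipschitz on $H$ and $\kappa$-strongly pseudomonotone on $C$, and let $x^*$ solve (1.1). In each of the cases (a)–(c), Algorithm 3.1 converges R-linearly: $\|s_n-x^*\|=O(\varrho^n)$ for some $\varrho<1$.*

*Proof* Take $x^*=0$. Since $\langle Fy_n,y_n\rangle\ge\kappa\|y_n\|^2$, Lemma 3.3 and (3.4) remain valid. Also $\tau_n\ge\min\{\rho,\mu l/L\}$. So $\langle u_n,y_n\rangle\ge\kappa'\|y_n\|^2$, with $\kappa'>0$ independent of the starting points.

By (3.3) and (3.4), $\kappa'\sum\|y_n\|^2\le KV_1$. Since $s_{n+1}=y_n+r_n-u_n$, there is $K_1>1$, independent of the starting points, such that $\sum_{n\ge1}V_n\le K_1V_1$.

We conclude as in [6]. Restarting the algorithm at index $k$ shows that $\Sigma_k=\sum_{n\ge k}V_n$ satisfies $\Sigma_k\le K_1V_k$. Therefore $\Sigma_{k+1}\le(1-1/K_1)\Sigma_k$, and $V_k$ decays geometrically. □

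## 5 Sharpness Analysis

**Definition 5.1** *A triple $(\theta,\gamma,\mu)$ admits a cycle if, for every $\rho$ and $l$, there are a two-dimensional subspace $C\subset\mathbb R^4$, a mapping $F$ and starting points such that:*

* *$F$ is Lipschitz and strongly pseudomonotone on $\mathbb R^4$, and $\mathrm{Sol}(C,F)=\{0\}$;*
* *the sequences $\{s_n\}$ and $\{y_n\}$ of Algorithm 3.1 are periodic, nonconstant and never zero.*

Such a problem satisfies Conditions 1–3 and the assumptions on $F$ in Theorem 4.1. For $\xi\in\mathbb C$ put $E(\xi)=\operatorname{Re}\xi-|\xi|^2$.

**Lemma 5.2** *If $\Phi>1$, there are $b\in(0,q)$, $\xi\in\mathbb C$ and a nonreal root of unity $z$ such that*
$$E(\xi)>\max\Big\{0,\ \frac{(1-b)(\lambda-\operatorname{Re}\xi)}{b(1-\lambda b)}\Big\},\qquad \operatorname{Re}[(1-\gamma\xi)W(z)]=1.\tag{5.1}$$

*Proof* Consider the discs
$$D_c=\{\xi:|\xi-c|\le R(c)\}=\{\xi:E(\xi)\ge(2c-1)(\lambda-\operatorname{Re}\xi)\}.$$
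With $t_*$ from Lemma 2.3, choose $|z_*|=1$ with $|z_*-1|^2=t_*$. Put $\xi_c=c-R(c)\overline{W(z_*)}/|W(z_*)|$, a boundary point of $D_c$. For all $c\in[1/2,\bar c]$,
$$\operatorname{Re}[(1-\gamma\xi_c)W(z_*)]=f(c,t_*)>1.$$
If $\operatorname{Re}\xi_{1/2}\ge\lambda$, take $c=1/2$. Otherwise, if $\operatorname{Re}\xi_{\bar c}\le\lambda$, take $c=\bar c$. In the remaining case, take $c$ with $\operatorname{Re}\xi_c=\lambda$. In each case $\xi_c\in D_{1/2}\cap D_{\bar c}$.

The point $\lambda$ is interior to both discs. Moving $\xi_c$ slightly toward $\lambda$ gives a point $\xi$ interior to both, with $\operatorname{Re}[(1-\gamma\xi)W(z_*)]>1$. The inequality in (5.1) then holds for $b<q$ close to $q$.

At $z=1$ the real part in (5.1) equals $1-\gamma\operatorname{Re}\xi<1$. So it equals $1$ at some point of the unit circle. Replace that point by a nearby nonreal root of unity $z$, and restore equality by adding a small real multiple of $1/W(z)$ to $\xi$. The strict inequality persists. □

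**Theorem 5.3** *If $\Phi>1$, then $(\theta,\gamma,\mu)$ admits a cycle.*

*Proof* We first define the orbit and then construct $F$. Identify $\mathbb R^4$ with $\mathbb C^2$ and let $C=\mathbb C\times\{0\}$. Take $b,\xi,z$ from Lemma 5.2, and write $W=W(z)$.

Let $N$ be a multiple of the order of $z$, and put
$$\zeta=e^{2\pi i/N},\qquad Y=\frac{\gamma W(\zeta)}{W(\zeta)-1}-b,\qquad\alpha=|W|\sqrt{\frac{E(\xi)}{1-b}}>0.$$
By (2.3), $\operatorname{Re}Y\to\gamma/\gamma_+-b>0$ as $N\to\infty$. Fix $N$ with $\operatorname{Re}Y>0$. For a real number $\Lambda$ to be chosen below, define for $n\in\mathbb Z$
$$s_{n+1}=\Big(\frac{\gamma\alpha\zeta^n}{W(\zeta)-1},\,z^n\Big),\quad y_n=(\alpha Y\zeta^n,0),\quad p_n=(\alpha\zeta^n,\xi Wz^n),\quad\nu_n=(0,-i\Lambda z^n).$$
Then
$$w_n=s_n+\theta(s_n-s_{n-1})=(\alpha(Y+b)\zeta^n,Wz^n),\qquad r_n=w_n-y_n=(\alpha b\zeta^n,Wz^n).$$
By the choice of $\alpha$ and (5.1),
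$$\langle p_n,r_n-p_n\rangle=-\alpha^2(1-b)+E(\xi)|W|^2=0,$$
$$\langle p_n,r_n\rangle-\lambda\|r_n\|^2=\alpha^2b(1-\lambda b)-(\lambda-\operatorname{Re}\xi)|W|^2>0.$$
In particular, $\|r_n-p_n\|<\mu\|r_n\|$.

Suppose that $F$ satisfies
$$\rho Fw_n=r_n-\nu_n,\qquad\rho Fy_n=p_n-\nu_n.\tag{5.2}$$
Then $P_C(w_n-\rho Fw_n)=P_C(y_n+\nu_n)=y_n$, and the first trial $\tau_n=\rho$ passes (3.1). Moreover $d_n=p_n$ and $\eta_n=1$. By (5.1), $(1-\gamma\xi)W=1+i\omega$ for some real $\omega$, and so
$$w_n-\gamma\rho Fy_n=s_{n+1}+(\gamma-\omega/\Lambda)\nu_n,\qquad\langle\nu_n,s_{n+1}-y_n\rangle=0.$$
If $|\Lambda|>|\omega|/\gamma$, the projection of this point onto $T_n$ is $s_{n+1}$. Thus the algorithm follows the prescribed periodic orbit.

To realize (5.2), let $\Omega$ consist of the $2N+1$ distinct points $0,y_n,w_n$. For a number $\Gamma\ge1$ define
$$M0=0,\qquad My_n=p_n-\nu_n,\qquad Mw_n=\Gamma(r_n-\nu_n).$$
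We choose $\Lambda$ and $\Gamma$ so that $M$ is strictly monotone on $\Omega$. We have
$$\langle My_j,y_j\rangle=\alpha^2\operatorname{Re}Y,\qquad\langle My_j-My_k,y_j-y_k\rangle=\alpha^2|\zeta^j-\zeta^k|^2\operatorname{Re}Y,$$
$$\Gamma^{-1}\langle Mw_j-Mw_k,w_j-w_k\rangle=\alpha^2b(\operatorname{Re}Y+b)|\zeta^j-\zeta^k|^2+(|W|^2+\Lambda\operatorname{Im}W)|z^j-z^k|^2.$$
For distinct points these are positive if $\Lambda\operatorname{Im}W>0$. For $x\in\Omega\cap C$,
$$\langle r_j-\nu_j,w_j-x\rangle=\langle r_j,w_j-x\rangle+\Lambda\operatorname{Im}W.$$
Since $\operatorname{Im}W\ne0$, we can fix $\Lambda$, with $\Lambda\operatorname{Im}W>0$ and $|\Lambda|>|\omega|/\gamma$, so that these finitely many numbers are positive too. Then $\langle Mw_j-Mx,w_j-x\rangle>0$ for large $\Gamma$. This covers all pairs in $\Omega$.

As $\Omega$ is finite, $I-\varepsilon M$ is $k$-Lipschitz on $\Omega$ for some $\varepsilon>0$ and $k<1$. Extend it by Lemma 2.2(iv). This extends $M$ to a Lipschitz mapping on $\mathbb R^4$ with
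$$\langle Mx-My,x-y\rangle\ge\kappa_0\|x-y\|^2,\qquad\kappa_0=(1-k)/\varepsilon.$$
Choose a Lipschitz function $\varphi:\mathbb R^4\to[1/\Gamma,1]$ that equals $1/\Gamma$ at each $w_n$, and equals $1$ at each $y_n$ and outside a bounded set. Put $F=\varphi M/\rho$.

The mapping $F$ is Lipschitz and satisfies (5.2). If $\langle Fx,y-x\rangle\ge0$, then $\langle Mx,y-x\rangle\ge0$, and therefore
$$\langle Fy,y-x\rangle\ge\frac{\kappa_0}{\rho\Gamma}\|y-x\|^2.$$
So $F$ is strongly pseudomonotone on $\mathbb R^4$. Since $F0=0$, the unique solution is $0$. □

We now read off the shape of the region.

**Corollary 5.4** *Let $\theta\in(0,1)$.*

(i) *For each $\mu$ there is $\varepsilon>0$ such that every $\gamma>\gamma_+-\varepsilon$ admits a cycle.*

(ii) *Every $\gamma\le\gamma_-/(1-\mu^2)$ admits a cycle.*

(iii) *If $\gamma_-<\gamma<\gamma_+$, there is $\mu_0\in(0,1]$ such that $\Phi<1$ for $\mu<\mu_0$ and $\Phi>1$ for $\mu>\mu_0$.*

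*Consequently, some $\mu$ gives weak convergence to a solution on all problems with affine $C$ satisfying Conditions 1–3 if and only if (1.7) holds. Such a $\gamma$ exists if and only if $\theta<(3+2\sqrt5)/11$.*

*Proof* (i) If $\gamma\ge\gamma_+$, then $\bar c=1/2$ and $\Delta\ge(2-\gamma_+)^2/(4\gamma_+)>0$. Hence $\partial_tf(1/2,0)>0$ and $\Phi>1$. Since $\Phi$ is continuous in $\gamma$, the claim follows.

(ii) Here $\theta>1/3$. At $t_0=(3\theta-1)/(2\theta)$ we have $A(t_0)=1/(1-\gamma_-)$. Since $B\ge A$ and $R(c)>c-\lambda$,
$$f(c,t_0)>(1-\gamma\lambda)A(t_0)\ge1\quad\text{for all }c.$$
Thus $\Phi>1$.

(iii) As $\mu\to0$, we have $\bar c\to(1+1/q)/2>1$ and $R(1)=\mu\to0$. Taking $c=1$ gives
$$\limsup_{\mu\to0}\Phi\le\max_t(1-\gamma)A(t).$$
For $\gamma\le1$ the maximum is $(1-\gamma)/(1-\gamma_-)<1$. For $\gamma>1$, by (2.4), it is
$$(\gamma-1)(1+2\theta)<(\gamma_+-1)(1+2\theta)=\frac{1-\theta-6\theta^2}{1-\theta+2\theta^2}<1.$$
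So $\Phi<1$ for small $\mu$.

Next suppose that $\Phi\le1$ at some $\mu$. We claim that $c_*>1/2$. Otherwise $\Phi=1$, and $t=0$ is the only maximizer of the strictly concave function $f(1/2,\cdot)$. Since $\partial_cf(1/2,0)=-2\gamma\lambda<0$ and $\bar c>1/2$, a slightly larger $c$ would give $\max_tf(c,t)<1$, a contradiction.

Decreasing $\mu$ increases $\bar c$ and strictly decreases $R(c_*)$. Hence $\Phi<1$ at every smaller $\mu$. Take $\mu_0=\sup\{\mu:\Phi\le1\}$.

The first equivalence now follows from Theorems 3.9(a) and 5.3. For the second, $\gamma_-=0$ when $\theta\le1/3$. When $\theta>1/3$,
$$\gamma_+-\gamma_-=\frac{(1+\theta)(1+6\theta-11\theta^2)}{(1-\theta+2\theta^2)(1+2\theta+9\theta^2)},$$
which is positive exactly for $\theta<(3+2\sqrt5)/11$. □

The next result shows that Theorem 3.9(b) is sharp up to its absolute constant.

**Corollary 5.5** *If $\Psi\ge10^4$, then $(\theta,\gamma,\mu)$ admits a cycle.*

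*Proof* We show that $\Delta>0$ and $\Phi\le1$ imply $\Psi<10^4$. By the preceding proof, $\gamma_-<\gamma<\gamma_+$, so $\theta<0.7$. Put $D=(1-\theta)^2\Delta$ and $t=D/(4\theta^2)$. Since $\gamma<\gamma_+$,
$$D<\frac{\theta^2(1+\theta)^2}{2(1-\theta+2\theta^2)}\le\frac87\theta^2.$$
Thus $t<2/7$ and $B(t)<1.3$.

We have $B(t)\ge1+\theta(1+\theta)t/2-\theta^2t^2/2$. Also $\Delta>0$ gives
$$1-\gamma/2\le\min\{1,\theta(1+\theta)/(1-\theta)^2\}\le3\theta.$$
With $A=A(t)$ and $B=B(t)$, it follows that
$$B-A\ge\frac{(1-\theta)^2t}2,\qquad f(1/2,t)-1\ge Dt-2\theta^2t^2=\frac{D^2}{8\theta^2}.\tag{5.3}$$

Let $c=c_*$ and $h=2c-1$. From $R(c)\ge c-\lambda$ and $c+R(c)\ge1$ we get $c-R(c)\le\lambda\min\{1,h\}$. Hence
$$1\ge f(c,t)\ge f(1/2,t)+\gamma\Big[\frac h2(B-A)-\lambda\min\{1,h\}B\Big].$$
As $f(1/2,t)>1$, this forces $B-A<2\lambda B$ and $f(1/2,t)-1\le\gamma\lambda B$. By (5.3),
$$\Psi=\frac\Delta{\theta^2\lambda}+\frac{\Delta^2}{\gamma\theta^2\lambda}\le\frac{16B+8B}{(1-\theta)^4}<\frac{24\cdot1.3}{0.3^4}<10^4.\qquad\square$$

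**Remark 5.6** Call a triple *admissible* if Algorithm 3.1 converges weakly to a solution on every problem satisfying Conditions 1–3, with $C$ arbitrary. Let $\epsilon=3\theta-1>0$. Our results determine two orders of magnitude.

(i) The supremum of the inertia over admissible triples with a given $\mu$ is $1/3+\Theta(1-\mu^2)$, with absolute constants. Indeed, if $\gamma=\epsilon\le10^{-6}\lambda$, then $\Delta\le9\epsilon/4$ and $\Psi\le66\epsilon/\lambda<10^{-4}$. Conversely, $\Psi\ge\epsilon/\lambda$ for every $\gamma$, so Corollary 5.5 excludes $\epsilon\ge10^4\lambda$.

(ii) For fixed $\mu$ and $\theta>1/3$ close enough to $1/3$, the infimum of the admissible $\gamma$ lies between $\gamma_-/\lambda$ and $10^6\gamma_-/\lambda$. The lower bound is Corollary 5.4(ii). At $\gamma=10^6\gamma_-/\lambda$ we have $\Psi\to\frac{243}8\cdot10^{-6}<10^{-4}$ as $\epsilon\to0$.

## 6 Numerical Illustrations

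The criteria can be evaluated by hand.

**Example 6.1** Take $\theta=0.4$ and $\mu=0.5$, the values in the first experiment of [19]. Then (1.6) allows $0<\gamma<18/23\approx0.783$. Algorithm 3.1 behaves as follows.

* Every $\gamma\le4/243\approx0.016$ admits a cycle, by Corollary 5.4(ii).
* For $\gamma=0.5$ we have $\bar c>1$ and $f(1,t)\le0.75+0.12t-0.1t^2\le0.786$. The method converges on every problem with affine $C$ satisfying Conditions 1–3.
* For $\gamma\ge0.77$ we have $\bar c<0.54$ and $R(c)>0.48$ on $[1/2,\bar c]$. Since $A(1/2)=1$ and $B(1/2)>1.13$, we get $f(c,1/2)>1+\gamma(0.48\cdot1.13-0.54)>1$. There is again a cycle.

**Example 6.2** Take $\theta=3/8$ and $\mu\le1/200$. By Theorem 3.9(c), $\gamma=1/2$ is admissible for arbitrary closed convex sets. Every $\gamma\le\gamma_-=1/193$ admits a cycle. So reducing the relaxation can turn a method that always converges into one that cycles.

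## 7 Conclusions

With inertia, the half-space update (1.5) does not inherit the parameter range of the contraction update (1.3). For affine feasible sets, the sign of $\Phi-1$ decides between convergence on all problems satisfying Conditions 1–3 and a cycle in $\mathbb R^4$. For general convex sets, $\Psi$ does so up to absolute constants.

Three questions remain open: the boundary case $\Phi=1$, whether $\Phi<1$ suffices for every closed convex set, and the exact region for monotone mappings. Our examples are strongly pseudomonotone but need not be monotone.
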